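# Apparent Convergence Infinitely Often: The Speed of Least Squares Learning from Below in a Mis-Specified Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the symmetric, noiseless, linear duopoly in which each firm overlooks its rival, fits a demand curve to all its past observations by least squares, and prices myopically. There is a non-empty open set of initial histories from which prices converge from below. For almost every history in this set they do so along an infinite staircase: plateaus, on which learning seems to be over, are interrupted by jumps whose dates grow like a tower of exponentials. The distance to the limit is then $O(1/\Lambda(t))$, where $\Lambda(t)=\log t\cdot\log\log t\cdots$ is the product of all the iterated logarithms exceeding one, and it is of exactly this order infinitely often.

## Introduction

Agents who learn with an incomplete model have one obvious way of judging that their learning is over: their estimates have stopped moving. An economist who simulates them relies on the same test. This paper shows how badly the test can fail in one of the oldest examples of mis-specified learning.

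The example is that of Kirman (1975, 1983), in which two price-setting firms each estimate demand as though they were monopolists. Kirman found a continuum of prices at which such firms can come to rest, and conjectured from simulations that they always do. Brousseau and Kirman (1991), from now on B–K, argued that the simulations were deceptive. New observations carry ever less weight, so a path may seem to settle when it has merely slowed down. They used a continuous time approximation to argue that the rest points are unstable, and concluded that learning does not converge in general.

Later work has concentrated on where prices end up. Cooper, Homem-de-Mello and Kleywegt (2015) describe the possible limits. The closest paper to ours is that of Baek, Farias and Wu (2026). They pass to a fluid limit with bounded prices and independent initial experiments, and prove that its duopoly prices converge. They also show that experiments below the best responses lead to prices above the Nash level. Their observation that upward price movements perpetuate themselves has a counterpart in our proof of Theorem 1. Wu and Zeevi (2026) add continuing experimentation. As far as we know, no rate of convergence has been obtained for the original process, in which both parameters are unknown and experiments stop.

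Two questions therefore remain. Is the "apparent convergence" of B–K a real feature of the exact, discrete time process? And when that process does converge, how long does it take?

We answer both for *rising* paths, which converge with both average prices eventually increasing. These paths arise from a non-empty open set of histories, so the instability found by B–K cannot be strengthened to non-convergence from almost every history. Their account of apparent convergence, however, can be strengthened a great deal. Almost every rising path appears to converge, and then moves on, infinitely many times. The number of such episodes up to date $t$ is $\log^*t+O(1)$, where $\log^*t$ counts the logarithms needed to bring $t$ down to at most one. We determine the exact order of the largest and smallest distances from the limit. In particular, no bound of the form $(\log t)^{-1-\kappa}$ with $\kappa>0$ holds on these paths, let alone a power of $t$.

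Some of our tools are familiar. Ever longer stays near a cycle of rest points occur in May and Leonard (1975), and Kleptsyn (2006) studies the more extreme slowing caused by a degenerate rest point. We compare the process with a limiting equation in the manner of Markus (1956), and use the standard cone argument of stable manifold theory. All the steps needed are proved below.

## The model

Production is costless and the true demands are

$$d_i(p)=\alpha-\beta p_i+\gamma p_j,\qquad \{i,j\}=\{1,2\},\quad \alpha>0,\quad 0<\gamma<\beta .$$

Profits are $\pi_i=p_id_i$. An initial history consists of price pairs $p(1),\dots,p(t_0)$, with $t_0\ge3$. At date $t\ge t_0$ let $(x,y)$ be the mean of $p(1),\dots,p(t)$, and put

$$U=\sum_{n\le t}(p_1(n)-x)^2,\quad V=\sum_{n\le t}(p_1(n)-x)(p_2(n)-y),\quad W=\sum_{n\le t}(p_2(n)-y)^2 .$$

Unlike B–K, we do not divide these sums by $t$. We call $(x,y,U,V,W)$ the *state*, and write $r=V/U$ and $s=V/W$.

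Firm $i$ regresses its sales on its own price and obtains the line $a_i-b_ip_i$, where

$$b_1=\beta-\gamma r,\quad a_1=\alpha+\gamma(y-rx),\qquad b_2=\beta-\gamma s,\quad a_2=\alpha+\gamma(x-sy).$$

It then charges $p_i(t+1)=a_i/(2b_i)$. We consider paths on which these expressions are defined at every date. If $g=p(t+1)-(x,y)$, then

$$2b_1g_1=\alpha+\gamma y-(\beta+b_1)x,\qquad d_1(x,y)=b_1(x+2g_1),\tag{1}$$

and symmetrically for firm 2.

Undated quantities refer to date $t$, primed ones to date $t+1$, and $\Delta$ denotes their difference. For real $t$ we read $p(t)$ as $p(\lfloor t\rfloor)$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the path but not on the date. We write $A\asymp B$ if $cB\le A\le CB$ at all late dates.

## Self-sustaining equilibria and rising paths

B–K distinguish two kinds of equilibrium. At a *dispersed* equilibrium $g=0$ and $UW>V^2$, so the state never changes. At an *aligned* equilibrium all the observations lie on one line, so that $rs=1$. By (1), the aligned equilibrium prices lie on the hyperbola

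$$(2\beta p_1-\alpha-\gamma p_2)(2\beta p_2-\alpha-\gamma p_1)=\gamma^2p_1p_2 .\tag{2}$$

Both kinds require special histories. The paths that we study do not.

**Definition.** A path is *rising* if

- it converges to a point $p^*$ at which both prices and both demands are positive;
- $g_1,g_2>0$ at all late dates;
- its points do not all lie on one line.

Let $\Omega\subset\mathbb R^{2t_0}$ be the set of initial histories that generate rising paths.

**Theorem 1.** *For every $t_0\ge3$ the set $\Omega$ is open and non-empty. Moreover:*

*(a) It contains every non-collinear history with $U=W$ and $0<x=y<p_1(t_0+1)$.*

*(b) Let all the initial prices be drawn independently, each firm using a fixed density with bounded support. Suppose that the means satisfy $0<m_i<(\alpha+\gamma m_j)/(2\beta)$, so that each is below the best response to the other. Then the history lies in $\Omega$ with probability tending to one as $t_0\to\infty$.*

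The proof is in the appendix. We shall see that the limit of a rising path lies on (2), in agreement with the description of possible limits in B–K. Their Theorem 3 is therefore not correct if it is read as saying that only the special histories converge.

## Least squares learning: the speed of convergence

Define $\Lambda(t)=1$ for $t\le e$, and $\Lambda(t)=\log t\cdot\Lambda(\log t)$ for $t>e$.

**Theorem 2.** *Every rising path is of one of the following two types.*

*(i) It satisfies $|p(t)-p^*|\asymp t^{-1/3}$.*

*(ii) It is a staircase. This means that*

$$0<\limsup_{t\to\infty}\ \Lambda(t)\,|p(t)-p^*|<\infty,\qquad 0<\liminf_{t\to\infty}\ \frac{t\,|p(t)-p^*|}{\Lambda(t)^2}<\infty,\tag{3}$$

*and that there are dates $T_1<T_2<\cdots$, tending to infinity, with these properties:*

*(a) $\log T_{j+1}\asymp T_j/\Lambda(T_j)^3$, and $\log^*t+O(1)$ of the dates precede $t$.*

*(b) For $T_j\le t\le\tilde t\le T_{j+1}/2$, the movement $|p(\tilde t)-p(t)|$, the norm $|g(t)|$ and the absolute forecast errors of both firms are at most $CT_j^3/t$.*

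*(c) For $2T_j\le t\le T_{j+1}$ we have $|p(t)-p^*|\asymp1/\Lambda(T_{j+1})\asymp\Lambda(T_j)^2/T_j$.*

**Theorem 3.** *For every $t_0\ge 3$, the histories that generate paths of type (i) form a set of Lebesgue measure zero. Thus almost every history in $\Omega$ generates a staircase.*

Part (b) says that, for a time nearly exponential in $T_j$, the path looks as though it were converging at rate $1/t$ to a dispersed equilibrium. Part (c) says that it is nevertheless at a distance of order $1/\Lambda(T_{j+1})$ from its limit. All but a vanishing fraction of that distance is then covered between $T_{j+1}/2$ and $2T_{j+1}$, and the same thing begins again.

Theorem 3 is proved in the appendix. To prove Theorem 2 we first reduce the five state variables to two. Put

$$h=tg,\qquad E_1=h_2-rh_1,\qquad E_2=h_1-sh_2 .$$

The forecast error of firm $i$ in period $t+1$ is $\gamma E_i/t$. The usual updating formulae become

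$$\Delta(x,y)=\frac{h}{t(t+1)},\qquad \Delta(U,V,W)=\frac{(h_1^2,\,h_1h_2,\,h_2^2)}{t(t+1)} .\tag{4}$$

Write $\nu_U=\Delta U/U'$, and define $\nu_V$ and $\nu_W$ in the same way.

**Lemma 1.** *On every path,*

$$\Delta h_i=(t+1)\big(p_i(t+2)-p_i(t+1)\big)=\mu_iE_i,\qquad \mu_1=\frac{\gamma}{2b_1't}\Big(1+\frac{(2p_1(t+1)-x')\,h_1}{U'}\Big),\tag{5}$$

$$E_1'=(1-\nu_U-r'\mu_1)E_1+\mu_2E_2,\tag{6}$$

*and symmetrically for $\mu_2$ and $E_2'$.*

*Proof.* The first equality follows from $h=\sum_{n\le t}(p(t+1)-p(n))$.

Write $P=p_1(t+1)$. The new fitted line minus the old one is the least squares fit to the values $(0,\dots,0,\gamma E_1/t)$. Since $P-x'=h_1/(t+1)$, its value at the price $2P$ is

$$\frac{\gamma E_1}{t(t+1)}\Big(1+\frac{(2P-x')h_1}{U'}\Big).$$

At that price the old line vanishes and the new one equals $2b_1'(p_1(t+2)-P)$. This gives (5).

Finally, (4) gives $h_1\Delta r=\nu_UE_1$. Substituting this and (5) into $E_1'=h_2'-r'h_1'$ gives (6). ∎

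When $V>0$, $h_1>0$ and $UW>V^2$, we also use

$$\rho=\frac{h_2}{h_1},\qquad R=W-\frac{V^2}{U},\qquad \delta=\frac1s-r=\frac{R}{rU},\qquad \lambda=\frac{\rho-r}{\delta}.$$

Thus $\rho$ is the direction of the latest movement and $\delta$ is the gap between the slopes of the two regression lines in the price plane. In this notation,

$$E_1=\lambda\delta h_1,\qquad E_2=(1-\lambda)s\delta h_1 .\tag{7}$$

**Lemma 2.** *On a rising path $b_i\to b_i^*>0$ and $U\to\infty$. At all late dates $V>0$ and $0<\lambda<1$, both prices and both $h_i$ increase, and $\mu_i\asymp(1+h_1/U)/t$. There are $r^*,R^*\in(0,\infty)$ such that $r$, $\rho$ and $1/s$ all equal $r^*+O(1/U)$, and $R=R^*+O(1/U)$.*

The proof is in the appendix. Since $rs\to1$, equation (1) places $p^*$ on the hyperbola (2).

**Lemma 3.** *On a rising path there are continuous, piecewise linear functions $X,Y$ which increase to infinity and have the following properties. The ratios $X/h_1$ and $Y/U$ tend to positive limits, $|p(t)-p^*|\asymp1/Y(t)$, and at late non-integer dates*

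$$\frac{dX}{dt}=e_1\frac{X^2}{tY^2},\qquad \frac{dY}{dt}=e_2\frac{X^2}{t^2},\tag{8}$$

*where*

$$\sup_{t\ge T}|e_i(t)-1|\le C\Big(\frac1{Y(T)}+\frac{X(T)}{T}+\frac{Y(T)}{X(T)}\Big)\longrightarrow0\quad\text{as }T\to\infty.\tag{9}$$

*Proof.* Put

$$K_1=\frac{\gamma p_1^*}{2b_1^*},\quad K_2=\frac{\gamma p_2^*}{2b_2^*r^{*2}},\quad H=\frac{h_1}{K_1}+\frac{h_2}{K_2},\quad u=\sum_i\frac{p_i^*-p_i(t+1)}{K_i}.$$

At late dates $(x,y)<p(t+1)<p^*$ in each coordinate, so $u\asymp|p(t+1)-p^*|$. By (5), $-\Delta u=\Delta H/(t+1)$.

Let $D=(p_1^*-x)+(p_2^*-y)$, which decreases to zero, and let $\varepsilon=D+U/h_1$. We show that $\varepsilon$ controls all the errors.

Both $|g|$ and $u$ are $O(D)$. So is $1/t$, because $h_1$ is bounded below. Hence $\Delta U/U$ and $\Delta H/H$ are $O(D)$. By (5), (7) and Lemma 2, $\Delta H\ge ch_1^2/(tU^2)$, so that $-\Delta u\ge c\,\Delta U/U^2\ge c(1/U-1/U')$. Summing gives $1/U=O(u)=O(D)$.

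Next, for $n\ge t$, equation (4) and the monotonicity of $h_1$ give

$$U(n)-U(t)\le h_1(n)\,\big(x(n)-x(t)\big)\le h_1(n)D(t).$$

Also $h_1\to\infty$, since otherwise $U$ would be bounded. It follows that $\varepsilon\to0$, and that $\varepsilon(n)\le2\varepsilon(t)$ for $n\ge t$.

Equations (5) and (7) now yield

$$\Delta h_1=(1+O(\varepsilon))K_1\lambda\frac{\delta h_1^2}{tU},\qquad \Delta h_2=(1+O(\varepsilon))K_2(1-\lambda)\frac{\delta h_1^2}{tU}.$$

The weights in $H$ eliminate $\lambda$. Using Lemma 2 for $\delta$ and $\rho$, we obtain constants $c_1,c_2>0$ with

$$\Delta H=(1+O(\varepsilon))\,c_1\frac{H^2}{tU^2},\qquad \Delta U=(1+O(\varepsilon))\,c_2\frac{H^2}{t^2}.$$

In particular $-\Delta u\asymp1/U-1/U'$, and so $u\asymp1/U$.

Take $k^3=c_2/c_1^2$, set $Y=kU$ and $X=c_1k^2H$, and interpolate linearly. The relative changes in $t$, $X$ and $Y$ over one period are $O(\varepsilon)$, so (8) holds with $e_i=1+O(\varepsilon)$. Since $D\asymp u+|g|$, we have $\varepsilon\asymp1/Y+X/t+Y/X$. This gives (9). ∎

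## The two possible types of path

Put $v=XY/t$ and $w=Y^2/X$, and let a dot denote differentiation with respect to $\tau=\log t$. Then (8) becomes

$$\dot v=v\Big(\frac{e_1+e_2v}{w}-1\Big),\qquad \dot w=2e_2v-e_1 .\tag{10}$$

The *limit system*, in which $e_1=e_2=1$, has the single rest point $(1/2,3/2)$ in the open positive quadrant.

**Lemma 4.** *Let $(v,w)$ be a positive solution of (10) on a half-line, with $e_1,e_2\to1$. Either $(v,w)\to(1/2,3/2)$, or there are times tending to infinity at which $v=1$ and along which $w\to0$.*

*Proof.* Say that a solution *escapes* if it has no limit point in the open quadrant. We may assume that $|e_i-1|\le1/100$.

*Step 1: an escaping solution satisfies the second alternative.*

Suppose that $v\ge1$ at all late times. Then $w\to\infty$, and the derivative of $\log(v/w)$ is at most $3/w-1$. Hence $v/w\to0$ and $\dot v/v\to-1$, a contradiction.

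Suppose instead that $v\le1$ at all late times. If there are arbitrarily late times with $v\ge1/4$ and $w\le10$, then by escape we may choose one with $w<e^{-20}/2$. From then on, as long as $w\le1/2$, we have $\dot v\ge1/(10w)$ and $\dot w\le2$, so that $\dot w/w\le20\dot v$. As $v$ can rise by less than one, $w$ never reaches $1/2$. But then $v$ increases without bound, which is impossible.

Consequently, at late times, $w\le10$ implies $v<1/4$ and hence $\dot w<-1/3$. Since $w$ stays positive, we must have $w>10$ at all late times. This gives $v\to0$ and $\dot w\to-1$, again a contradiction.

Thus $v$ crosses the level 1 upwards at arbitrarily late times. By (10), $w\le3$ at these crossings. By escape, $w\to0$ along them.

*Step 2: every non-constant solution of the limit system escapes.*

Such solutions exist for all future time. Indeed, when $e_1=e_2=1$ in (8), the quantity $1/Y+X/t$ decreases, so $X/t$ and $dY/dt$ are bounded. Define

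$$\Phi=\frac{w}{1+v}-\log w-\log v+4\log(1+v).$$

Differentiation along the limit system gives

$$\dot\Phi=\frac{v\,(w-1-v)^2}{w\,(1+v)^2}\ge0 .$$

Minimising first over $w$ and then over $v$ shows that $\Phi$ has its strict global minimum at the rest point.

If a non-constant solution had a limit point in the quadrant, $\Phi$ would be constant on the orbit of that point, at a value above the minimum. On this orbit $w=1+v$. Hence $\dot v=0$ and $\dot w=0$, so the orbit would be the rest point. This is a contradiction.

*Step 3: the remaining case.*

Suppose that our solution neither escapes nor converges to the rest point. Being continuous, it has some other limit point in the quadrant. By Steps 1 and 2, the solution of the limit system starting there reaches $v=1$ with $w$ as small as we wish. It crosses transversally, because $\dot v=2/w-1>0$. By Gronwall's inequality, arbitrarily late segments of our solution follow this finite arc as closely as we wish. They therefore also cross $v=1$ with $w$ small. ∎

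## Behaviour of the system between jumps

We now follow a rising path from one crossing of $v=1$ to a later one.

**Lemma 5.** *Let $T$ be a late date with $X(T)Y(T)=T$. Put*

$$N=\frac1{w(T)}=\frac{T}{Y(T)^3},\qquad \eta=\frac1{Y(T)}+\frac1{\sqrt N}.$$

*If $\eta$ is small enough, there is a date $T^+$ with $X(T^+)Y(T^+)=T^+$ and*

$$\log\frac{T^+}{T}=8N(1+O(\eta)),\qquad \frac{Y(T^+)}{Y(T)}=8N(1+O(\eta)).\tag{11}$$

*Moreover $Y(t)\asymp Y(T^+)$ on $[2T,T^+]$, and $X(t)\le N^2X(T)$ on $[T,T^+/2]$. The constants do not depend on $T$.*

*Proof.* By (9), $e_i=1+O(\eta)$ from date $T$ onwards. Put $\xi(\theta)=X(\theta T)/X(T)$ and $\psi(\theta)=Y(\theta T)/Y(T)$. Then $\xi(1)=\psi(1)=1$, $v=\xi\psi/\theta$, and

$$d\psi=e_2N\frac{\xi^2}{\theta^2}\,d\theta,\qquad -d\Big(\frac1\xi\Big)=e_1\frac{N}{\psi^2}\frac{d\theta}{\theta},\qquad d\xi=-\frac{e_1}{e_2}\,\theta\,d\Big(\frac1\psi\Big).\tag{12}$$

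The third equation follows from the first two. We distinguish four phases.

*The end of the jump.* Since $\xi\ge1$, the first equation gives

$$\psi\ge\tfrac12N(1-1/\theta).\tag{13}$$

Let $\theta_1=1+N^{-1/2}$. Then $\psi(\theta_1)\ge\sqrt N/4$, and the third equation gives $\xi(\theta_1)=2+O(\eta)$. The first now gives $\psi(\theta_1)=O(\sqrt N)$.

*Settling down.* For $\theta_1\le\theta\le N^4$, the second equation and (13) give

$$0\le\frac1{\xi(\theta_1)}-\frac1{\xi(\theta)}\le\frac CN\int_{\theta_1}^{N^4}\frac{z\,dz}{(z-1)^2}=O(\eta).$$

So on this interval

$$\xi=2+O(\eta),\qquad \psi=4N\big(1-1/\theta+O(\eta)\big).\tag{14}$$

*The plateau.* As $X\to\infty$, there is $\theta_2>N^4$ with $\xi(\theta_2)=N^2$. On $[N^4,\theta_2]$ the third equation shows that $1/\psi$ falls by at most $2N^2/N^4$. Hence $\psi=4N(1+O(\eta))$ throughout this interval. Integrating the second equation over it gives

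$$\tfrac12+O(\eta)=(1+O(\eta))\,\frac{\log(\theta_2/N^4)}{16N}.$$

Therefore $\log\theta_2=8N(1+O(\eta))$.

*The next jump.* As $Y\to\infty$, there is $\theta_3$ with $\psi(\theta_3)=3\psi(\theta_2)$. The second equation gives $N^{-2}\ge c\log(\theta_3/\theta_2)/N$, so that $\theta_3=\theta_2(1+O(1/N))$. On $[\theta_2,\theta_3]$ the third equation therefore gives

$$\xi=N^2+(1+O(\eta))\,\theta_2\Big(\frac1{\psi(\theta_2)}-\frac1\psi\Big).$$

Since $N^3/\theta_2\le1/N$, it follows that

$$v=\frac{\psi}{\psi(\theta_2)}-1+O(\eta).$$

Thus $v=1$ at some $\Theta\in(\theta_2,\theta_3)$, and there $\psi(\Theta)=8N(1+O(\eta))$.

Take $T^+=\Theta T$. This proves (11). The last two assertions follow from (14) at $\theta=2$, the inequality $\Theta/2<\theta_2$, and the monotonicity of $X$ and $Y$. ∎

### Proof of Theorem 2

Apply Lemma 4. Under its first alternative $Y^3/t=vw\to3/4$, and the path is of type (i).

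Under the second alternative, choose a date $T_1$ at which Lemma 5 applies with $\eta$ small. Write $N_j$, $\eta_j$ and $Y_j$ for the values at $T_j$, and put $T_{j+1}=T_j^+$. Since $N_j=T_j/Y_j^3$, equation (11) gives

$$\log N_{j+1}=8N_j(1+O(\eta_j)),\qquad \eta_{j+1}\le\eta_j/2 .\tag{15}$$

The construction can therefore be continued for ever, and $\sum\eta_j<\infty$.

Write $A_j\approx B_j$ when $\sum|A_j/B_j-1|<\infty$. We have $N_{j+1}\ge e^{7N_j}$, so in the sum $\sum_{i\le j}\log(T_{i+1}/T_i)$ the last term dominates up to a summable relative error. Together with (11) and (15), this gives

$$\log T_{j+1}\approx8N_j\approx Y_{j+1}/Y_j,\qquad \log\log T_{j+1}\approx8N_{j-1}\approx\log T_j .\tag{16}$$

To compare $Y_j$ with $\Lambda(T_j)$ we use

$$1\le\frac{\Lambda(\tilde t)}{\Lambda(t)}\le\Big(\frac{\log\tilde t}{\log t}\Big)^2\qquad(e\le t\le\tilde t).\tag{17}$$

To prove (17), let $f(z)=\log\Lambda(\exp\exp z)$. This function is continuous, equals $z$ on $[0,1]$, and satisfies $f(z)=z+f(\log z)$ for $z>1$. Its derivative is $1+1/z\le2$ on $(1,e)$. By induction, wherever the derivative exists beyond $e$, it is positive and at most $1+2/e<2$. This proves (17).

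By (16) and (17), $\Lambda(\log T_{j+1})\approx\Lambda(T_j)$. Hence

$$\frac{\Lambda(T_{j+1})}{\Lambda(T_j)}=\log T_{j+1}\cdot\frac{\Lambda(\log T_{j+1})}{\Lambda(T_j)}\approx\frac{Y_{j+1}}{Y_j}.$$

Multiplying these relations shows that

$$Y_j/\Lambda(T_j)\ \text{ tends to a positive finite limit.}\tag{18}$$

*Part (a).* The first claim follows from (16), (18) and $N_j=T_j/Y_j^3$. For large $j$ we have $e^{N_j}\le N_{j+1}$, $10N_{j+1}\le e^{10N_j}$ and $N_j\le T_j\le N_{j+1}$. Thus $\log^*T_j=j+O(1)$, which gives the second claim.

*Part (b).* On $[T_j,T_{j+1}/2]$, Lemma 5 gives $|h|\le CN_j^2X(T_j)\le CT_j^3$. This bounds $g=h/t$ and the forecast errors $\gamma E_i/t$. Since each $h_i$ increases, summing (5) bounds the price movement from $t$ to $\tilde t$ by $C|h(\tilde t)|/t$.

*Part (c).* This follows from Lemma 5, (18) and $Y_{j+1}\asymp N_jY_j=T_j/Y_j^2$.

*The bounds (3).* On $[T_j,2T_j]$ we have $Y(t)\ge Y_j\asymp\Lambda(t)$. On $[2T_j,T_{j+1}]$ we have $Y(t)\asymp\Lambda(T_{j+1})\ge\Lambda(t)$. So $Y\ge c\Lambda$ at all late dates, and by (18) this order is attained at the dates $T_j$.

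By (17), $t/\Lambda(t)^2$ is non-decreasing once $\log t\ge4$. Thus on $[T_j,T_{j+1}]$,

$$Y(t)\le Y_{j+1}\le C\,T_j/\Lambda(T_j)^2\le C\,t/\Lambda(t)^2 .$$

By (c), this order is attained at the dates $2T_j$. Since $|p(t)-p^*|\asymp1/Y(t)$, both statements in (3) follow. ∎

## An example

Long plateaus do not require finely chosen data. Take the parameters used by B–K, namely $\alpha=1$, $\beta=3$ and $\gamma=2$, with the history

$$(0.20,\,0.20),\qquad(0.49,\,0.51),\qquad(0.51,\,0.49).$$

Here $x=y=0.4$, $U=W=0.0602$ and $V=0.0598$. Theorem 1(a) applies. From period 4 onwards the firms charge a common price $P$, the difference $U-V$ stays at $0.0004$, and

$$\tfrac12-P(t+1)=\frac{0.0004\,(1-x)}{U+0.0008}.\tag{19}$$

By Lemma 2, the price converges to the joint monopoly price $1/2$.

Write $h$ for $h_1=h_2$. We have $h(3)<0.29$, $1-r<1/150$, $b_i>1$ and $0<2P-x'<0.6$. Equation (5) therefore gives $\Delta h\le(h+10h^2)/(150t)$. The function $\log\frac{h}{1+10h}$ is concave, with derivative $1/(h+10h^2)$. Hence

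$$\frac{h(t)}{1+10h(t)}\le0.0744\,(t/2)^{1/150}.$$

It follows that $h<0.4$ up to date $10^4$, and $h<5$ up to date $10^{18}$. By (4), $U<0.117$ over this whole span.

Equations (19) and (5) now show that the price stays below $0.4984$ from period 4 to period $10^{18}$. Between periods $10^9$ and $10^{18}$ it moves by less than $10^{-8}$. A simulation of any feasible length would report convergence, with the third decimal of the limit wrong.

## Conclusions

For rising paths, both Kirman's conjecture and the objection of B–K contain part of the truth. Prices converge from an open set of histories. Yet from almost every history in that set they pass infinitely often through plateaus that imitate convergence, and the best uniform bound on their distance from the limit has order $1/\Lambda(t)$.

The source of the delay is visible in (8). A jump adds so much variance to past prices that the two regression lines almost coincide. The forecast errors that remain are small and of one sign, and they accumulate only in logarithmic time. When they finally produce another jump, the lines are brought much closer still.

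We have not determined the speed of paths that are not rising, nor shown that paths of type (i) exist. Our arguments also use the absence of demand shocks. It would be interesting to know how many steps of the staircase survive when small shocks are added.

## Appendix

### Proof of Lemma 2

All statements refer to late dates. Since $g\to0$, equation (1) gives $b_i\to d_i(p^*)/p_i^*>0$. Thus $r$ and $s$ converge. Also $\nu_U,\nu_W\to0$, and by (5),

$$\mu_1\asymp(1+h_1/U)/t\to0,\qquad \mu_2\asymp(1+h_2/W)/t\to0 .$$

We use twice the following fact: no positive sequence $n_t=o(t)$ can satisfy

$$\Delta n_t\ge cn_t^2/t\tag{A1}$$

at all late dates. Otherwise $1/n_t$ would fall by at least $c/(2t)$ in each late period, and would become negative.

*Step 1: $V$ becomes positive.* By (4), $V$ increases. Suppose that it remains non-positive. Then $E_1\ge h_2$ and $E_2\ge h_1$, so both $h_i$ increase and $\Delta h_2\ge ch_1/t$. Summing gives $h_2(t)\ge ch_1(\lceil t/2\rceil)$.

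As $V$ is bounded, $\sum h_1h_2/t^2<\infty$. Hence $\sum h_1^2/t^2<\infty$, and $U$ is bounded. By symmetry so is $W$. But then $\Delta h_i\ge ch_1h_2/t$ for both $i$, and $\min(h_1,h_2)$ satisfies (A1). This is impossible.

*Step 2: the slopes stay in a compact interval.* Put $q=1/s$. Since the path is not collinear, $\delta=q-r>0$. By (4) and (5),

$$\Delta r=\nu_U(\rho-r),\qquad \Delta q=\nu_V(\rho-q),\qquad \Delta\rho=\sigma_1(r-\rho)+\sigma_2(q-\rho),\tag{A2}$$

where $\sigma_1=\mu_1\rho h_1/h_1'$ and $\sigma_2=\mu_2sh_1/h_1'$.

Since $h_1'/h_1=1+\mu_1(\rho-r)$, we have $\sigma_1+\sigma_2\le1$ as soon as $\mu_1r+\mu_2s\le1$. Thus $r'$, $q'$ and $\rho'$ are convex combinations of $r$, $q$ and $\rho$. All three remain in a compact subinterval of $(0,\infty)$. Consequently

$$U\asymp V\asymp W,\qquad h_1\asymp h_2,\qquad \nu_U\asymp\nu_V,\qquad \sigma_i\asymp\mu_i\asymp(1+h_1/U)/t .$$

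*Step 3: $\lambda$ enters $(0,1)$.* From (A2),

$$\delta'/\delta=1-\lambda\nu_U-(1-\lambda)\nu_V,\tag{A3}$$

$$(\delta'/\delta)\,\Delta\lambda=\sigma_2(1-\lambda)-\sigma_1\lambda+(\nu_V-\nu_U)\lambda(1-\lambda).\tag{A4}$$

Since $\nu_V/\nu_U=\rho/r'$, the difference $\nu_V-\nu_U$ has the sign of $\lambda$.

If $\lambda\le0$, the right side of (A4) is at least $\sigma_2(1-\lambda)$, and $\delta'/\delta\le1-\lambda$. Hence $\Delta\lambda\ge\sigma_2\ge c/t$. Also $E_2\ge s|E_1|$ by (7), so the counterpart of (6) gives $E_2'>0$, that is, $\lambda'<1$.

If $\lambda\ge1$, the right side of (A4) is at most $-\sigma_1\lambda$, and $\delta'/\delta\le\lambda$. Hence $\Delta\lambda\le-\sigma_1\le-c/t$. Now $E_1\ge|E_2|/s$, so (6) gives $\lambda'>0$.

In either case $\lambda$ eventually enters $(0,1)$, where $E_1,E_2>0$. It stays there because the coefficients in (6) are positive. By (5), prices and the $h_i$ then increase.

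*Step 4: the limits.* Direct calculation from (4) gives

$$\Delta R=\lambda^2\delta^2\nu_UU\ge0 .\tag{A5}$$

If $U$ were bounded, $\delta=R/V$ would be bounded away from zero. By (5) and (7), $h_1+h_2$ would then satisfy (A1). Hence $U\to\infty$.

By (A5) and (A3), $\Delta R/R\le\delta\nu_U/r\le C(\delta-\delta')$. Thus $R$ increases to a finite limit $R^*$, with $\log(R^*/R)\le C\delta$. It follows that $\delta\asymp1/U$ and $R=R^*+O(1/U)$. Finally, the intervals $[r,q]$ are nested, contain $\rho$, and have length $\delta$. They shrink to the required point $r^*$. ∎

### Proof of Theorem 1

We first prove a trapping property. For every $\underline\pi>0$ there is $M$ such that a path is rising whenever, at some date $t\ge M$,

$$x,y,b_i,g_i,E_i>0,\quad r,s>-1,\quad \pi_i(x,y)>\underline\pi,\quad U,W>M,\quad UW>V^2 .\tag{A6}$$

In this argument the constants depend only on $\underline\pi$ and the demand parameters.

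Both demands are positive at $(x,y)$, so $x+y<2\alpha/(\beta-\gamma)$. The profit bound then gives $x,y,d_i(x,y)\ge c$.

Since $rs<1$, we may suppose that $s\le1$. Then $b_2\ge\beta-\gamma$, and (1) gives $g_2\le C$. If $r\le1$, the same argument bounds $g_1$. If $r>1$, then $E_1>0$ gives $g_1<g_2$. So $|g|\le C$ in both cases, and (1) gives $b_i\ge c$.

It follows that $\nu_U$, $\nu_W$, $|\Delta r|$ and $|\Delta s|$ are $O(1/M)$. For large $M$ we obtain $b_i'\ge c/2$ and $0<\mu_i\le C/M$. By (5) and (6), prices and the $h_i$ increase, and $E_i'>0$. Also $r$ increases, because $h_1\Delta r=\nu_UE_1$, and so does $s$. Using (1),

$$(t+1)\,\Delta\pi_1(x,y)=\Big(2-\frac1{t+1}\Big)b_1g_1^2+\frac{\gamma x'E_1}{t}>0,$$

and similarly for firm 2.

Thus (A6) holds at the next date, and hence for ever. Prices increase and are bounded. Their limit is positive and gives each firm a profit of at least $\underline\pi$. The path is therefore rising.

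*Openness.* By Lemma 2, a rising path satisfies (A6) at all sufficiently late dates, with $\underline\pi=\frac12\min_i\pi_i(p^*)$. The inequalities are strict, and the state at a fixed date depends continuously on the history. So $\Omega$ is open.

*Part (a).* By symmetry the firms charge a common price after $t_0$. The difference $U-V$ is constant and $U+V$ does not decrease, so $|r|<1$ and $b_i>\beta-\gamma$. We have $E_i=(1-r)h_i$. By induction from (5), $h_i$ stays positive and the price increases.

Let $p^M=\alpha/(2(\beta-\gamma))$. By (1), $g_1>0$ implies $x<p^M$, and then

$$p^M-p_1(t+1)=\frac{\gamma(1-r)(2p^M-x)}{2b_1}>0 .$$

The price converges to a point of $(0,p^M]$, where demand is positive. Hence the path is rising.

By (1), every non-collinear history with $U=W$ and $0<x=y<\alpha/(2\beta)$ satisfies the hypothesis of (a). Thus $\Omega$ is non-empty.

*Part (b).* By the law of large numbers, at date $t_0$ we have, in probability,

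$$(x,y)\to(m_1,m_2),\qquad r,s\to0,\qquad U,W\to\infty,\qquad g_i\to\frac{\alpha+\gamma m_j}{2\beta}-m_i>0 .$$

Also $d_i(m_1,m_2)>\beta m_i>0$. Thus (A6) holds, for a fixed $\underline\pi$, with probability tending to one. ∎

### Proof of Theorem 3

*Coordinates.* Put $\omega=t^{-1/3}$, $A=\log(\omega^2h_1)$ and $B=\log(\omega U)$. The five numbers $(A,B,r,R,\lambda)$ determine

$$U=e^B/\omega,\quad V=rU,\quad W=r^2U+R,\quad \delta=\omega Re^{-B}/r,\quad g=\omega e^A(1,\,r+\lambda\delta).$$

They also determine $(x,y)$ through the first equation of (1) and its counterpart. The determinant of these equations is $(\beta+b_1)(\beta+b_2)-\gamma^2>0$. We therefore have smooth coordinates on the set of date $t$ states where $h_1,V,R,b_1,b_2>0$.

At $\omega=0$, the values of $x,y,b_1,b_2$ depend only on $r$. Define $K_1(r)$ and $K_2(r)$ from these values as in Lemma 3. They are smooth and positive near the limit $r^*$ of any rising path.

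Write $[\omega^n]$ for $\omega^n$ times a function of the five coordinates and $\omega$ that is smooth up to $\omega=0$. Equations (4) and (5) give

$$\nu_U,\ \nu_V=\omega^3e^{2A-B}+[\omega^4],\qquad \mu_1=\omega^2K_1e^{A-B}+[\omega^3],\qquad \mu_2s=\omega^2K_2e^{A-B}+[\omega^3].$$

Replace $\lambda$ by $\zeta=\lambda-K_2/(K_2+rK_1)$. Then (5), (7) and (A2)–(A5), which are algebraic identities, give

$$\begin{aligned}
\Delta A&=\omega^3\Big(\frac{K_1R\lambda}{r}\,e^{A-2B}-\frac23\Big)+[\omega^4],\\
\Delta B&=\omega^3\Big(e^{2A-B}-\frac13\Big)+[\omega^4],\\
\Delta r&=[\omega^4],\qquad \Delta R=[\omega^4],\\
\Delta\zeta&=-\omega^2e^{A-B}(K_2+rK_1)\,\zeta+[\omega^3].
\end{aligned}\tag{A7}$$

On a path of type (i) the first alternative of Lemma 4 holds, since the second produces a staircase. So $Y^3/t=vw$ and $X^3/t^2=v^2/w$ have positive limits. Hence $A$ and $B$ converge, as do $r$ and $R$. The last line of (A7) then forces $\zeta\to0$.

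Call the limit $z^*$. Because $\sum\omega^3=\infty$, the two large brackets in (A7) vanish at $z^*$. Their derivative there with respect to $(A,B)$ is

$$J=\begin{pmatrix}2/3&-4/3\\2/3&-1/3\end{pmatrix},$$

whose eigenvalues are $(1\pm i\sqrt{23})/6$. Choose a norm on the plane in which $I+J/t$ expands every vector by a factor of at least $1+1/(6t)$.

*Comparison of two paths.* Consider two paths that remain, from date $t_1$ onwards, in the open ball of radius $\varrho$ about $z^*$. Let $\ell_1,\ell_2,\ell_3$ be their distances in the coordinates $(A,B)$, $(r,R)$ and $\zeta$ respectively, and put $\ell=\ell_1+\ell_2+\ell_3$. For small $\varrho$ and large $t_1$, the mean value theorem applied to (A7) gives

$$\begin{aligned}
\ell_1'&\ge\ell_1+t^{-1}\big(\ell_1/7-C(\ell_2+\ell_3)\big),\\
\ell_2'&\le\ell_2+C\omega t^{-1}\ell,\\
\ell_3'&\le(1-c\omega^2)\ell_3+C\omega^2(\varrho+\omega)\ell .
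\end{aligned}$$

Here $c$ and $C\ge1$ do not depend on $\varrho$ or $t_1$. The last inequality uses $|\zeta|\le\varrho$.

Put $\vartheta=1/(28C)$. Decrease $\varrho$ and increase $t_1$ until $3C\omega\le\vartheta/14$ and $3C(\varrho+\omega)\le c\vartheta$ for $t\ge t_1$. If $\max(\ell_2,\ell_3)\le\vartheta\ell_1$ at some date, the three inequalities give

$$\ell_1'\ge\Big(1+\frac1{14t}\Big)\ell_1,\qquad \max(\ell_2',\ell_3')\le\vartheta\ell_1' .$$

Unless $\ell_1=0$, this would make $\ell_1$ tend to infinity, which is impossible in the ball. Hence $\ell_1\le\vartheta^{-1}\max(\ell_2,\ell_3)$ at date $t_1$.

The date $t_1$ states whose paths remain in the ball therefore lie on a Lipschitz graph over three of the five coordinates. They form a null set. Countably many such balls cover all possible limits $z^*$. So there are null sets $Z_t\subset\mathbb R^5$ such that every path of type (i) has its date $t$ state in $Z_t$ for some $t$.

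*Return to the initial history.* A rational map whose derivative is onto at one point is a submersion outside a null set. Under such a map, preimages of null sets are null.

For $t_0\ge3$, the polynomial map from histories to states attains every mean and every positive definite matrix. By Sard's theorem its derivative is onto somewhere.

Each updating map (4) is rational. At a state with $V=0$ and $x=y=\alpha/(2\beta-\gamma)$ we have $g=0$, and its derivative is block triangular. The diagonal blocks are the identity and

$$I+\frac1{t+1}\begin{pmatrix}-1&\gamma/(2\beta)\\ \gamma/(2\beta)&-1\end{pmatrix},$$

which is invertible.

The preimage of each $Z_t$ in the space of initial histories is therefore null, and so is their union. ∎
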